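# Log-Sobolev Clusters Are Nearly Lipschitz Images of Gaussians: Density Clustering at Proportional Margin from Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for density clustering on neighborhood graphs need a sample that is exponentially large in the dimension $d$. We show that rapid mixing inside the clusters removes this requirement when the margin is proportional to $\sqrt d$. Suppose that all but a small part of the mass lies in clusters with log-Sobolev constant at most $\psi$, at distance at least $\sigma$ from each other, and let $K=\max\{1,d\psi/\sigma^2\}$. For fixed $K$, fixed cluster weights and large $d$, a sample of size $d^{A(K)}$ suffices to label every cluster point correctly with high probability, where $A(K)=\exp(CK^{12})$. No convexity, smoothness or parametric form is assumed. The estimator is not efficient, and statistical query algorithms need exponential resources already at a fixed $K$.

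The proof rests on an approximate converse to the fact that Lipschitz images of Gaussians satisfy a log-Sobolev inequality. Every measure on $\mathbb R^d$ with log-Sobolev constant at most $1$ is within Wasserstein distance $\delta\sqrt d$ of the image of a standard Gaussian under a map whose Lipschitz constant depends on $\delta$ alone.

## 1. Introduction

Let $\mathbf x=\{x_1,\dots,x_n\}$ be independent draws from a distribution $P$ on $\mathbb R^d$ with density $f$. The *density clusters* at level $\lambda$ are the connected components of $\{f\ge\lambda\}$ (Hartigan, 1981). We ask how many samples are needed to recover them when $d$ is large.

**Connectivity criteria.** The analysis of personalized PageRank in *Local Spectral Clustering of Density Upper Level Sets* (Anonymous; see Green et al., 2019, for a full version) judges a cluster by two criteria, following Zhu et al. (2013). The cluster should be weakly attached to the rest of the data, and a random walk should mix quickly inside it. These criteria are attractive because they leave the shape of the cluster free.

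**Dependence on the dimension.** A neighborhood graph of radius $r$ is informative only after balls of radius $r$ begin to contain several points. If $r$ is a small fraction of the size of a full-dimensional cluster, this takes $e^{\Omega(d)}$ samples. For general densities an exponential sample is unavoidable (Chaudhuri & Dasgupta, 2010), and the manuscript above regards exponential factors in $d$ as usual for nonparametric clustering. However, rapid mixing is a real restriction, and it might make the statistical problem easier.

**Lipschitz parametrizations.** Green et al. (2019) obtain rapid mixing by assuming that each cluster is a Lipschitz image of a convex set. We go in the opposite direction. We show that rapid mixing, expressed by a log-Sobolev inequality, forces an approximate Lipschitz parametrization. Such a parametrization can be described with polynomially many bits.

### 1.1. Summary of results

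Write $C[\mathbf x]=C\cap\mathbf x$. We use the recovery criterion of the manuscript above, at a finite sample size.

**Definition 1** (Exact recovery). *Given clusters $C_1,\dots,C_k$, a set $\widehat C\subseteq\mathbf x$ recovers $C_j$ exactly if $C_j[\mathbf x]\subseteq\widehat C$ and $\widehat C\cap C_i[\mathbf x]=\emptyset$ for all $i\ne j$.*

Our results are as follows.

1. Every measure with log-Sobolev constant at most $1$ is within $W_2$ distance $\delta\sqrt d$ of an $\exp(C\delta^{-24})$-Lipschitz image of a standard Gaussian (Theorem 1). Hence these measures, once centered, have metric entropy polynomial in $d$ at that scale (Corollary 1).

2. Suppose that nearly all the mass lies in $\sigma$-separated clusters with log-Sobolev constant at most $K\sigma^2/d$. For fixed $K$ and fixed weights, polynomially many samples give a labeling error that is exponentially small in $d$ (Theorem 2). They also give exact recovery from every seed in a cluster, with probability tending to one as $d\to\infty$ (Corollary 2).

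3. For a universal value of $K$, unseeded statistical query algorithms cannot solve this problem with subexponential resources (Theorem 3).

**Organization.** Section 2 gives the assumptions and Section 3 the main results. Section 4 discusses examples, distribution estimation and computation. The proofs are in the supplement.

### 1.2. Related work

Mixtures whose components satisfy a Poincaré inequality can be clustered efficiently when the *means* are far enough apart (Kothari et al., 2018; Liu & Li, 2022). Boedihardjo & Xie (2026) study mixtures of two log-concave measures. Our clusters need not be log-concave, and they may share all moments up to an order proportional to $d$.

Exact Lipschitz maps from the Gaussian are known under convexity or perturbation hypotheses on the target (Caffarelli, 2000; Kim & Milman, 2012; Fathi et al., 2024; Gwozdz, 2026). If a log-Sobolev target also has a Lipschitz score, an approximate map can be read off from sampling algorithms (Vempala & Wibisono, 2019; Chen et al., 2022). Theorem 1 needs none of these additional hypotheses. The decomposition of measures into concentrated pieces by Austin (2018) is related in spirit.

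The closest statistical work is that of Bizeul & Klartag (2025). They use Hermite expansions to bound the entropy of Lipschitz functions under a Gaussian measure. Our passage from Theorem 1 to Corollary 1 is their argument, applied to vector-valued maps.

The proof of Theorem 1 borrows several tools:

- the regularization of Lasry & Lions (1986);
- the proximal sampler of Lee et al. (2021);
- the heat flow map of Kim & Milman (2012);
- Wasserstein continuity of entropy, as in Polyanskiy & Wu (2016);
- the observation that a chain must be nearly stationary at some time, whether or not it mixes (Balasubramanian et al., 2022; Liu et al., 2024).

**Notation.** The Euclidean norm is $|\cdot|$, and $\gamma^D$ is the standard Gaussian measure on $\mathbb R^D$. We write $T_\#\mu$ for an image measure, $W_p$ for Wasserstein distance, $\mathrm{KL}$ for relative entropy, and $\mu g=\int g\,d\mu$. The letters $c,C$ without subscripts denote positive universal constants, which may change between lines. Throughout, $d\ge2$.

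## 2. Measures of cluster quality

**Internal connectivity.** A probability measure $\mu$ on $\mathbb R^d$ satisfies $\mathrm{LSI}(\psi)$ if
$$\int g^2\log\frac{g^2}{\mu(g^2)}\,d\mu\le2\psi\int|\nabla g|^2\,d\mu$$
for all smooth, bounded, Lipschitz $g$. For regular $\mu$, this says that the Langevin diffusion of $\mu$ loses relative entropy at rate $2/\psi$. Thus $\psi$ plays the role of a mixing time. It refers to the diffusion, not to a walk on a graph of fixed radius.

The inequality implies $\mathrm{Cov}(\mu)\preceq\psi I$. It also implies that, for every $1$-Lipschitz $g$ and every $t>0$,
$$\mu\big(e^{t(g-\mu g)}\big)\le e^{\psi t^2/2},\qquad \mu(|g-\mu g|\ge t)\le2e^{-t^2/(2\psi)}.\tag{1}$$
See Bakry et al. (2014, Chapter 5).

**External connectivity.** We measure this by the Euclidean distance between clusters, together with the mass that lies outside all of them.

### 2.1. Well-conditioned density clusters

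Let $C_1,\dots,C_k$ be closed sets, for instance the density clusters at some level. Put $P_j=P(\cdot\mid C_j)$.

(A1) *Cluster mass:* $P(C_j)\ge w$ for each $j$, and $P(\bigcup_jC_j)\ge1-w/20$.

(A2) *Cluster separation:* $\mathrm{dist}(C_i,C_j)\ge\sigma$ for $i\ne j$.

(A3) *Rapid mixing:* each $P_j$ satisfies $\mathrm{LSI}(\psi)$.

**Definition 2.** *For $K\ge1$, the distribution $P$ is $(w,\sigma,K)$-well-conditioned if (A1)–(A3) hold with $\psi\le K\sigma^2/d$.*

The mass outside the clusters is arbitrary. Each cluster has root mean square radius at most $\sqrt{d\psi}\le\sigma\sqrt K$, so a bounded $K$ means that the margin is at least a fixed fraction of the radius. The fraction may be very small.

## 3. Clustering on Density Level Sets in High Dimension

We begin with the structure theorem.

**Theorem 1.** *Let $\mu$ be a probability measure on $\mathbb R^d$ satisfying $\mathrm{LSI}(\psi)$, and let $\delta\in(0,1)$. There are an integer $D\le C\delta^{-24}d$ and a map $T:\mathbb R^D\to\mathbb R^d$ such that*
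$$\mathrm{Lip}(T)\le\sqrt\psi\,\exp(C\delta^{-24}),\qquad W_2(T_\#\gamma^D,\mu)\le\delta\sqrt{\psi d}.$$

*Remark 1.* An $L$-Lipschitz image of a standard Gaussian satisfies $\mathrm{LSI}(L^2)$. So a dimension-free log-Sobolev constant and a dimension-free Lipschitz parametrization are equivalent, up to an arbitrarily small transport cost per coordinate.

*Remark 2.* The approximation cannot be dropped. The density $\frac34|x|^{1/2}$ on $[-1,1]$ satisfies a log-Sobolev inequality by the criterion of Bobkov & Götze (1999), and it gives $[0,t]$ mass $t^{3/2}/2$. By Gaussian isoperimetry, a Lipschitz image of a Gaussian with median $0$ gives $[0,t]$ mass at least of order $t$.

*Remark 3.* Adding Gaussian noise to $\mu$ bounds the Hessian of its log-density on one side only. We obtain a two-sided bound by changing the density by a factor that is exponential in $d$, which may destroy rapid mixing. The main point of the proof is that, at a well-chosen noise level, this change hardly increases the Fisher information. That turns out to be enough.

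**Corollary 1.** *For $\delta\in(0,1)$ there is a finite set $\mathcal N_\delta$ of probability measures on $\mathbb R^d$, with*
$$\log|\mathcal N_\delta|\le d^{\exp(C\delta^{-24})},$$
*such that every $\mathrm{LSI}(1)$ measure whose mean has norm at most $2\sqrt d$ is within $W_2$ distance $\delta\sqrt d$ of a member of $\mathcal N_\delta$.*

The estimator uses this net to build a finite family of functions. It then looks for sublevel sets that have few sample points near their boundary.

**Algorithm 1.** The inputs are $\mathbf x,w,\sigma,K$. Rescale the data so that $\sigma=\sqrt{d/K}$, and put $\delta=1/(8\sqrt K)$.

1. Let $\mathcal N$ consist of the translates of the members of $\mathcal N_\delta$ by the first $\lfloor n/2\rfloor$ sample points.

2. For each $\nu\in\mathcal N$ and each $\mathcal B\subseteq\mathcal N$ with $|\mathcal B|\le1/w-1$, choose, if there is one, a $1$-Lipschitz function $g$ with $\nu g\le\sigma/8$ and $\nu'g\ge7\sigma/8$ for all $\nu'\in\mathcal B$. Let $\mathcal G$ be the family of chosen functions, and put $S_g=\{g\le\sigma/2\}$.

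3. Let $\widehat P$ be the empirical measure of the remaining points. Keep $g\in\mathcal G$ if
$$\widehat P(\sigma/3<g<2\sigma/3)\le w/4\quad\text{and}\quad\widehat P(S_g)\ge w/2.$$

4. Return a largest family of kept sets $S_g$ whose pairwise intersections have $\widehat P$-mass less than $w/2$.

**Theorem 2.** *Let $P$ be $(w,\sigma,K)$-well-conditioned, and put*
$$A(K)=\exp(CK^{12}),\qquad\xi=2e^{-d/(288K)}.$$
*Suppose that $d\ge288K\log(40/w)$ and $n\ge w^{-4}d^{A(K)}$. With probability at least $1-e^{-nw^2/1000}$, Algorithm 1 returns exactly $k$ sets, and they can be numbered $\widehat C_1,\dots,\widehat C_k$ so that*
$$P_j(\widehat C_j)\ge1-\xi,\qquad P_i(\widehat C_j)\le\xi\quad(i\ne j).$$

There is also a seeded version. Given a seed $v\in\mathbf x$, let $\widehat C(v)$ consist of $v$ and every $x\in\mathbf x$ for which some set returned by Algorithm 1 on $\mathbf x\setminus\{v,x\}$ contains both $v$ and $x$.

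**Corollary 2.** *Suppose that the hypotheses of Theorem 2 hold with $n-2$ in place of $n$. With probability at least*
$$1-n^2\big(e^{-(n-2)w^2/1000}+\xi/w\big),$$
*the set $\widehat C(v)$ recovers $C_j$ exactly, for every $j$ and every seed $v\in C_j[\mathbf x]$.*

*Remark 4.* For fixed $K$ and $w$, this probability tends to one as $d\to\infty$ with $n$ polynomial in $d$. The exponent $A(K)$ is very large, and we have not optimized it. For fixed $w$ and large $d$, the required sample size stays below $e^{\sqrt d}$ as long as $K\le c(\log d)^{1/12}$.

## 4. Implications, extensions, and discussion

### 4.1. Examples

A dimension-free log-Sobolev inequality holds on the unit cube, on the ball of radius $\sqrt d$, and for strongly log-concave measures. It is preserved by products, by Lipschitz maps, and by multiplying the density by a function bounded above and below (Bakry et al., 2014). It also holds for many dependent, nonconvex models, such as high-temperature systems of continuous spins (Bauerschmidt & Bodineau, 2019). Under (A1), Theorem 2 applies to any such clusters whose margin is a fixed multiple of $\sqrt d$. The estimator does not need to know their type.

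### 4.2. Estimating the distribution

The same net allows a log-Sobolev distribution to be learned.

**Corollary 3.** *Let $\psi>0$, $\delta\in(0,1)$ and $n\ge d^{\exp(C\delta^{-24})}$. There is an estimator $\widehat\mu$ based on $n$ samples such that, for every $\mu$ satisfying $\mathrm{LSI}(\psi)$, we have $W_1(\widehat\mu,\mu)\le\delta\sqrt{\psi d}$ with probability at least $1-1/n$.*

This is a minimum distance estimator in the style of Yatracos (1985), with Kantorovich potentials as test functions. Such test functions are also used in arXiv:2612.27425.

### 4.3. Computation

A statistical query algorithm (Kearns, 1998) sees no sample points, and in particular no seed. It submits functions $\phi:\mathbb R^d\to[-1,1]$ and receives $P\phi$ up to a given tolerance.

**Theorem 3.** *There are universal constants $K_0,c>0$ such that the following holds for all large $d$ divisible by $12$. Consider an algorithm that makes at most $e^{cd}$ queries of tolerance $e^{-cd}$ and outputs a set $\widehat C$. There are a $(1/2,\sigma,K_0)$-well-conditioned $P$ with two clusters, and valid answers to the queries, such that*
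$$|P_1(\widehat C)-P_2(\widehat C)|\le2e^{-cd}$$
*with probability at least $0.9$. Moreover, $P_1$ and $P_2$ have the same moments up to order $cd$. With probability at least $1-e^{-d/10}$, the neighborhood graph of radius $\sigma$ on at most $e^{d/5}$ samples has no edges.*

So for these clusters, the exponential cost of neighborhood graphs of radius at most $\sigma$, and of statistical queries, does not come from a lack of information in the sample.

### 4.4. Open questions

We do not know whether $A(K)$ can be made polynomial in $K$. We also do not know whether, at fixed $K$, a Poincaré inequality can replace (A3).

## References

Anonymous. Local spectral clustering of density upper level sets. Manuscript submitted to ICML.

Austin, T. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 128, 2018.

Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

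Balasubramanian, K., Chewi, S., Erdogdu, M. A., Salim, A., and Zhang, S. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. In *COLT*, 2022.

Bauerschmidt, R. and Bodineau, T. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 276, 2019.

Bizeul, P. and Klartag, B. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

Bobkov, S. G. and Götze, F. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 163, 1999.

Boedihardjo, M. T. and Xie, Y. Mixture and separation of log-concave measures. arXiv:2607.17368, 2026.

Caffarelli, L. A. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214, 2000.

Chafaï, D. Entropies, convexity, and functional inequalities. *J. Math. Kyoto Univ.*, 44, 2004.

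Chaudhuri, K. and Dasgupta, S. Rates of convergence for the cluster tree. In *NeurIPS*, 2010.

Chen, Y., Chewi, S., Salim, A., and Wibisono, A. Improved analysis for a proximal algorithm for sampling. In *COLT*, 2022.

Dembo, A., Cover, T. M., and Thomas, J. A. Information theoretic inequalities. *IEEE Trans. Inform. Theory*, 37, 1991.

Fathi, M., Mikulincer, D., and Shenfeld, Y. Transportation onto log-Lipschitz perturbations. *Calc. Var. PDE*, 63, 2024.

Gallager, R. G. *Low-Density Parity-Check Codes*. MIT Press, 1963.

Green, A., Balakrishnan, S., and Tibshirani, R. J. Local spectral clustering of density upper level sets. arXiv:1911.09714, 2019.

Gwozdz, M. Dimension-free Lipschitz bounds for Brenier maps to compact log-concave targets. arXiv:2608.15906, 2026.

Hartigan, J. A. Consistency of single linkage for high-density clusters. *J. Amer. Statist. Assoc.*, 76, 1981.

Kearns, M. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45, 1998.

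Kim, Y.-H. and Milman, E. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 354, 2012.

Kothari, P. K., Steinhardt, J., and Steurer, D. Robust moment estimation and improved clustering via sum of squares. In *STOC*, 2018.

Lasry, J.-M. and Lions, P.-L. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 1986.

*Learning a distribution can be exponentially easier than learning its score.* arXiv:2612.27425, 2026.

Lee, Y. T., Shen, R., and Tian, K. Structured logconcave sampling with a restricted Gaussian oracle. In *COLT*, 2021.

Liu, A. and Li, J. Clustering mixtures with almost optimal separation in polynomial time. In *STOC*, 2022.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., and Wu, D. X. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. In *FOCS*, 2024.

Otto, F. and Villani, C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173, 2000.

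Polyanskiy, Y. and Wu, Y. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory*, 62, 2016.

Vempala, S. and Wibisono, A. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. In *NeurIPS*, 2019.

Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13, 1985.

Zhu, Z. A., Lattanzi, S., and Mirrokni, V. S. A local algorithm for finding well-connected clusters. In *ICML*, 2013.

---

# Supplement

## A. Proof of Theorem 1

By scaling and translation, assume that $\psi=1$ and that $\mu$ has mean zero. For a probability measure $\rho$, write $\rho_u=\rho*N(0,uI)$. Let $\mathsf h(\rho)$ be its differential entropy and $J(\rho)=\int|\nabla\log\rho|^2d\rho$ its Fisher information. Identifying measures with their densities, put
$$V_u=-\log\mu_u,\qquad H(u)=\mathsf h(\mu_u)=\int V_u\,d\mu_u .$$

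### A.1. Standard facts and parameters

For $0<u\le1$, the measure $\mu_u$ satisfies $\mathrm{LSI}(1+u)$ (Chafaï, 2004), and hence $\mathrm{LSI}(2)$. This has two consequences, valid for every $\rho$ and every $\eta>0$:
$$W_2^2(\rho,\mu_u)\le4\,\mathrm{KL}(\rho\|\mu_u),\tag{2}$$
$$\mathrm{KL}(\rho\|\mu_u)\ge(1+\eta/2)\,\mathrm{KL}(\rho_\eta\|\mu_{u+\eta}).\tag{3}$$
The first is the theorem of Otto & Villani (2000). The second is the forward step in the log-Sobolev analysis of Chen et al. (2022).

We also use de Bruijn's identity and the monotonicity of Fisher information (Dembo et al., 1991). If $\rho$ has finite entropy and second moment, then $u\mapsto\mathsf h(\rho_u)$ is continuous, nondecreasing and concave on $[0,\infty)$, and for $u>0$,
$$\frac{d}{du}\mathsf h(\rho_u)=\tfrac12J(\rho_u)\le\tfrac12\min\{J(\rho),d/u\}.\tag{4}$$

Set
$$M=\lceil256/\delta^2\rceil,\quad a=1/M,\quad\eta=a^3,\quad\tau=a^{10},\quad b=\tau/2,\quad N=3M^{12}.$$
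Errors will be measured in the unit $\varepsilon=a\eta d=a^4d$. Call $\rho$ *typical at level $u$* if $\mathrm{KL}(\rho\|\mu_u)\le a^9d$.

### A.2. A good noise level

**Lemma 1.** *There is $s\in[a+\eta,2a]$ with $2H(s)-H(s-\eta)-H(s+\eta)\le\varepsilon/2$.*

*Proof.* Sum the left side over $s=a+i\eta$, for $1\le i\le M^2$. The sum telescopes. Since $H$ is nondecreasing, it is at most $H(a+\eta)-H(a)$, which is at most $\eta d/(2a)$ by (4). Some term is therefore at most $\eta d/(2aM^2)=\varepsilon/2$. ∎

Fix this $s$ from now on.

**Lemma 2.** *If $a\le u\le1$ and $\rho$ is typical at level $u$, then*
$$\int|\nabla V_u|^2d\rho\le\frac{6d}a,\qquad\Big|\int V_u\,d\rho-H(u)\Big|\le5\varepsilon .$$

*Proof.* Let $X\sim\mu$ and $Z\sim\gamma^d$ be independent. Differentiating the convolution gives
$$\nabla V_u(y)=u^{-1/2}\,\mathbb E[Z\mid X+\sqrt uZ=y],\qquad\nabla^2V_u\preceq I/u.\tag{5}$$
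By Jensen's inequality, $\int e^{u|\nabla V_u|^2/4}d\mu_u\le\mathbb Ee^{|Z|^2/4}=2^{d/2}$. The variational formula for relative entropy then gives
$$\frac u4\int|\nabla V_u|^2d\rho\le a^9d+\frac d2\log2 .$$
This proves the first claim, which also applies to $\rho=\mu_u$.

By (2), there is a coupling $(Y,Y')$ of $\rho$ and $\mu_u$ with $\mathbb E|Y-Y'|^2\le4a^9d$. By (5),
$$V_u(Y')-V_u(Y)\le\langle\nabla V_u(Y),Y'-Y\rangle+\frac{|Y'-Y|^2}{2a},$$
and the same holds with $Y$ and $Y'$ exchanged. Since $V_u$ is bounded below and grows at most quadratically, we may take expectations. The difference of the means is at most $\sqrt{24}\,a^4d+2a^8d\le5\varepsilon$ in absolute value. ∎

### A.3. A smooth surrogate with small Fisher information

**Lemma 3.** *There is a probability measure $\pi\propto e^{-\widetilde V}$, typical at level $s$, such that $\nabla\widetilde V$ is $(1/\tau)$-Lipschitz and*
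$$\frac\eta2J(\pi)\le H(s)-H(s-\eta)+11\varepsilon .$$

*Proof.* Define
$$\widetilde V(y)=\sup_z\Big\{V_s(z)-\frac{|z-y|^2}{2\tau}\Big\}.$$

*Smoothness.* The function $\widetilde V(y)+|y|^2/(2\tau)$ is a supremum of affine functions, so it is convex. The quadratic form
$$\frac{|z|^2}{2s}-\frac{|z-y|^2}{2\tau}-\frac{|y|^2}{2(s-\tau)}$$
is nonpositive, hence concave in $(y,z)$. Also $V_s(z)-|z|^2/(2s)$ is concave by (5). Adding the two and maximizing over $z$ shows that $\widetilde V(y)-|y|^2/(2(s-\tau))$ is concave. Since $s-\tau\ge\tau$, the function $\widetilde V$ is differentiable and its gradient is $(1/\tau)$-Lipschitz.

*Typicality.* The upper bound on $\nabla^2V_s$ in (5) gives
$$V_s\le\widetilde V\le V_s+\tau|\nabla V_s|^2 .$$
By Jensen's inequality and (4),
$$\int e^{-\widetilde V}dy=\int e^{V_s-\widetilde V}d\mu_s\ge e^{-\tau J(\mu_s)}\ge e^{-a^9d}.$$
Therefore $d\pi/d\mu_s\le e^{a^9d}$, and $\pi$ is typical at level $s$.

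*Comparison of gradients.* Let $z$ be the maximizer in the definition of $\widetilde V(y)$, and let $p=\nabla\widetilde V(y)$. Then $p=(z-y)/\tau=\nabla V_s(z)$. By (5),
$$\langle p-\nabla V_s(y),\tau p\rangle\le\tau^2|p|^2/s,$$
so $(1-\tau/s)|p|\le|\nabla V_s(y)|$. Using $(1-\tau/s)^{-2}\le1+6\tau/a$ and Lemma 2, we get
$$\frac\eta2J(\pi)\le\frac\eta2\int|\nabla V_s|^2d\pi+18a^8\eta d\le\frac\eta2\int|\nabla V_s|^2d\pi+\varepsilon.\tag{6}$$

*The score of $\mu_s$ under $\pi$.* Let $q_y$ be the conditional law of $Y'\sim\mu_{s-\eta}$ given $Y'+\sqrt\eta Z=y$. Its density with respect to $N(y,\eta I)$ is $e^{V_s(y)-V_{s-\eta}}$, and its mean is $y-\eta\nabla V_s(y)$. A measure with mean $y+v$ has relative entropy at least $|v|^2/(2\eta)$ with respect to $N(y,\eta I)$, by the variational formula with a linear test function. Hence, for every $y$,
$$\frac\eta2|\nabla V_s(y)|^2\le\mathrm{KL}\big(q_y\|N(y,\eta I)\big)=V_s(y)-\int V_{s-\eta}\,dq_y .$$

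The kernel $q$ maps $\mu_s$ to $\mu_{s-\eta}$. By data processing, $\pi'=\int q_y\,\pi(dy)$ is therefore typical at level $s-\eta$. Integrate the last display against $\pi$, and apply Lemma 2 to $\pi$ and to $\pi'$:
$$\frac\eta2\int|\nabla V_s|^2d\pi\le H(s)-H(s-\eta)+10\varepsilon .$$
Together with (6), this proves the lemma. ∎

### A.4. A random walk with Lipschitz steps

**Lemma 4.** *There is a map $R:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ with*
$$|R(v,z)-R(v',z')|\le e\,\big(|v-v'|+\sqrt b\,|z-z'|\big)$$
*such that, for each $v$ and for $Z\sim\gamma^d$, the vector $R(v,Z)$ has density proportional to $\exp\big(-\widetilde V(y)-|y-v|^2/(2b)\big)$.*

*Proof.* After rescaling space by $\sqrt b$, we may take $b=1$, with $\nabla\widetilde V$ being $\frac12$-Lipschitz. For $r\in[0,1]$, let $F_r=e^{-\widetilde V}*N(0,(1-r^2)I)$.

We first check that $\nabla\log F_r$ is $1$-Lipschitz. For $t=1-r^2>0$ we have $\nabla^2\log F_r(x)=t^{-2}\Sigma-t^{-1}I$, where $\Sigma$ is the covariance of the density proportional to $\exp(-\widetilde V(y)-|y-x|^2/(2t))$. The Cramér–Rao and Brascamp–Lieb inequalities give
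$$(1/t+1/2)^{-1}I\preceq\Sigma\preceq(1/t-1/2)^{-1}I .$$
Thus $-\frac12I\preceq\nabla^2\log F_r\preceq I$. As $r\to1$, the field $\nabla\log F_r$ tends to $-\nabla\widetilde V$.

Now fix $v$ and consider the probability densities
$$p_r(x)=\gamma^d(x)\,F_r(v+rx)/F_0(v).$$
Here $p_0=\gamma^d$ and $p_1(x)\propto e^{-\widetilde V(v+x)-|x|^2/2}$. The density $p_r$ is the Ornstein–Uhlenbeck evolution of $p_1$ at time $\log(1/r)$. Its Fokker–Planck equation reads
$$\partial_rp_r+\mathrm{div}\big(p_r\,(\nabla\log F_r)(v+rx)\big)=0 .$$
The velocity field is uniformly Lipschitz. So the solution of
$$\dot x_r=(\nabla\log F_r)(v+rx_r),\qquad x_0=z,$$
transports $p_0$ to $p_1$. Put $R(v,z)=v+x_1$.

Two such solutions satisfy $|\dot x_r-\dot x'_r|\le|v-v'|+|x_r-x'_r|$. Grönwall's inequality gives
$$|v-v'|+|x_1-x_1'|\le e\,(|v-v'|+|z-z'|),$$
which is the required bound. ∎

### A.5. Conclusion

Let $Y_0\sim\pi$, and let $Z,Z_0,Z_0',Z_1,Z_1',\dots$ be independent standard Gaussian vectors, independent of $Y_0$. Define
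$$U_j=Y_j+\sqrt b\,Z_j,\qquad Y_{j+1}=R(U_j,Z_j').$$
By Lemma 4, the pair $(U_j,Y_{j+1})$ has the same law as $(U_j,Y_j)$. In particular, every $Y_j$ has law $\pi$. We will show that the walk, given only $U_0$, comes close to $\mu$ at some time.

*Step 1: a time at which little information is lost.* By (2), $(\mathbb E|Y_0|^2)^{1/2}\le\sqrt{(1+s)d}+2\sqrt{a^9d}\le2\sqrt d$. The capacity bound for the Gaussian channel gives
$$I(U_0;Y_1)=I(U_0;Y_0)\le\tfrac d2\log(1+4/b)\le\tfrac32Md .$$
The sequence $U_0,Y_1,U_1,Y_2,\dots$ is a Markov chain, so mutual information with $U_0$ decreases along it. Hence some $j\in\{1,\dots,N\}$ satisfies
$$I(U_0;Y_j)-I(U_0;U_j)\le\frac{3Md}{2N}=\frac b\eta\,\varepsilon.\tag{7}$$

*Step 2: the conditional entropy grows slowly under added noise.* Let $\rho$ be the conditional law of $Y_j$ given $U_0$. It is a random measure with mean $\pi$. The quantity $\mathbb E\,\mathsf h(\rho)=\mathsf h(\pi)-I(U_0;Y_j)$ is finite, so all the entropies below are finite. By (7) and (4),
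$$\mathbb E[\mathsf h(\rho_b)-\mathsf h(\rho)]\le\mathsf h(\pi_b)-\mathsf h(\pi)+\frac b\eta\varepsilon\le\frac b2J(\pi)+\frac b\eta\varepsilon .$$
Since $u\mapsto\mathsf h(\rho_u)$ is concave and $b\le\eta$, this bound extends to time $\eta$ after multiplying by $\eta/b$. Lemma 3 then gives
$$\mathbb E[\mathsf h(\rho_\eta)-\mathsf h(\rho)]\le\frac\eta2J(\pi)+\varepsilon\le H(s)-H(s-\eta)+12\varepsilon.\tag{8}$$

*Step 3: the relative entropy is small.* Put
$$\mathcal D(u)=\mathbb E\,\mathrm{KL}(\rho_u\|\mu_{s+u})=\int V_{s+u}\,d\pi_u-\mathbb E\,\mathsf h(\rho_u).$$
By data processing, $\pi_\eta$ is typical at level $s+\eta$. Apply Lemma 2 to $\pi$ and to $\pi_\eta$, and then use (8) and Lemma 1:
$$\mathcal D(0)-\mathcal D(\eta)\le2H(s)-H(s-\eta)-H(s+\eta)+22\varepsilon\le23\varepsilon .$$
On the other hand, (3) gives $\mathcal D(0)-\mathcal D(\eta)\ge\frac\eta2\mathcal D(\eta)$. Therefore $\mathcal D(\eta)\le46ad$.

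Fix a value of $U_0$ for which $\mathrm{KL}(\rho_\eta\|\mu_{s+\eta})\le46ad$. By (2),
$$W_2(\rho_\eta,\mu)\le\sqrt{184ad}+\sqrt{(s+\eta)d}\le16\sqrt{ad}\le\delta\sqrt d .$$

*Step 4: the map.* With $U_0$ fixed, $\rho_\eta$ is the law of $Y_j+\sqrt\eta Z$. This is a deterministic function $T$ of the $2j$ Gaussian vectors $Z_0',Z_1,Z_1',\dots,Z_{j-1},Z_{j-1}',Z$. By Lemma 4, $T$ is $e^N$-Lipschitz in each of them. So $\mathrm{Lip}(T)\le\sqrt{2N}\,e^N$. Adding unused inputs, we may take $D=2Nd$. Since $N\le C\delta^{-24}$, Theorem 1 follows. ∎

## B. Proofs of the statistical results

### B.1. Proof of Corollary 1

Apply Theorem 1 with accuracy $\delta/3$. It gives an $L$-Lipschitz map $T$ on $\mathbb R^D$, where $L$ and $D$ do not depend on $\mu$. Since $\int|x|^2d\mu\le5d$, we have $\|T\|_{L^2(\gamma^D)}\le3\sqrt d$.

For a function with Hermite coefficients $c_\alpha$, the squared $L^2$ norm of its gradient is $\sum_\alpha|\alpha|c_\alpha^2$. Apply this to each coordinate of $T$. The truncation $T_\ell$ at degree $\ell=\lceil9L^2/\delta^2\rceil$ then satisfies
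$$\|T-T_\ell\|_{L^2(\gamma^D)}^2\le dL^2/\ell\le\delta^2d/9 .$$

The map $T_\ell$ lies in the ball of radius $3\sqrt d$ in a Hilbert space of dimension $q\le d(D+1)^\ell$. This ball has a $(\delta\sqrt d/3)$-net with at most $(19/\delta)^q$ elements. Let $\mathcal N_\delta$ consist of the images of $\gamma^D$ under these maps. The $W_2$ distance between two images is at most the $L^2$ distance between the maps, so the three errors add up to at most $\delta\sqrt d$. Finally, $q\log(19/\delta)\le d^{\exp(C\delta^{-24})}$. ∎

### B.2. Proof of Theorem 2

After rescaling, each $P_j$ satisfies $\mathrm{LSI}(1)$. We have $k\le1/w$ and $\xi\le w/20$. By (1), every $1$-Lipschitz $g$ satisfies
$$P_j(|g-P_jg|\ge\sigma/12)\le\xi.\tag{9}$$
Write $B_g=\{\sigma/3<g<2\sigma/3\}$.

*Two good events.* A sample point lies within $2\sqrt d$ of the mean of $P_j$ with probability at least $3w/4$. So, except with probability $k\exp(-3w\lfloor n/2\rfloor/4)$, every $P_j$ is within $W_2$ distance $\delta\sqrt d=\sigma/8$ of some $\nu_j\in\mathcal N$.

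Condition on the first half of the sample. By Hoeffding's inequality, except with probability $4|\mathcal G|^2e^{-nw^2/400}$, the measures $\widehat P$ and $P$ differ by at most $w/20$ on all sets $B_g$ and $S_g\cap S_{g'}$ with $g,g'\in\mathcal G$. Moreover,
$$\log|\mathcal G|\le w^{-1}\log(n|\mathcal N_\delta|).$$
By Corollary 1, if the constant in $A(K)$ is large enough, the two failure probabilities sum to at most $e^{-nw^2/1000}$. Assume that both good events hold.

*Sets that pass the first test do not split a cluster.* If $\widehat P(B_g)\le w/4$, then $P_j(B_g)\le3/10$ for every $j$. By (9), the mean $P_jg$ cannot lie in $[5\sigma/12,7\sigma/12]$. Put
$$\mathcal J(g)=\{j:P_jg<5\sigma/12\}.$$
By (9) again,
$$P_j(S_g)\ge1-\xi\ \text{ for }j\in\mathcal J(g),\qquad P_j(S_g)\le\xi\ \text{ for }j\notin\mathcal J(g).\tag{10}$$

Let $g$ and $g'$ both pass the first test. If $\mathcal J(g)$ and $\mathcal J(g')$ are disjoint, then
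$$\widehat P(S_g\cap S_{g'})\le\xi+w/20+w/20<w/2 .$$
If they intersect, then
$$\widehat P(S_g\cap S_{g'})\ge w(1-2\xi)-w/20>w/2 .$$
Taking $g'=g$ shows that $g$ is kept exactly when $\mathcal J(g)\ne\emptyset$. So the families allowed in step 4 are exactly those whose index sets are nonempty and pairwise disjoint.

*Each cluster is represented.* The function $\mathrm{dist}(\cdot,C_j)$ has mean $0$ under $P_j$ and mean at least $\sigma$ under every other $P_i$. It therefore meets the requirements of step 2 for $\nu=\nu_j$ and $\mathcal B=\{\nu_i:i\ne j\}$. So some function $g_j$ was chosen for this pair, and
$$P_jg_j\le\sigma/4,\qquad P_ig_j\ge3\sigma/4\quad(i\ne j).$$
By (9), $\widehat P(B_{g_j})\le\xi+w/20+w/20<w/4$. Thus $g_j$ is kept, and $\mathcal J(g_j)=\{j\}$.

A largest allowed family therefore has $k$ members, and its index sets are the $k$ singletons. Now (10) proves the theorem. ∎

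### B.3. Proof of Corollary 2

Fix two sample points. The output of Algorithm 1 on the other $n-2$ points is independent of them. Suppose that this output satisfies the conclusion of Theorem 2.

Call a point *misplaced* if it lies in some $C_j$ and either lies outside $\widehat C_j$ or lies in another $\widehat C_i$. Each of the two points is misplaced with probability at most $k\xi\le\xi/w$. If both lie in clusters and neither is misplaced, they share an output set exactly when they share a cluster. A union bound over the $\binom n2$ pairs finishes the proof. ∎

### B.4. Proof of Corollary 3

Take $\psi=1$ and put $t=\delta\sqrt d/5$. Translate $\mathcal N_{\delta/5}$ by the average of the first half of the sample. By Markov's inequality, except with probability $1/(2n-2)$, the translated net contains some $\nu^*$ with $W_1(\nu^*,\mu)\le t$.

For each ordered pair $\nu,\nu'$ in the net, choose a $1$-Lipschitz $g$ with $\nu g-\nu'g=W_1(\nu,\nu')$. Let $\widehat P$ be the empirical measure of the second half. By (1), Corollary 1 and a union bound, $|\widehat Pg-\mu g|\le t$ for all these functions, except with probability $1/(3n)$.

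Let $\widehat\mu$ minimize $\max_g|\nu g-\widehat Pg|$ over the net. The value at $\nu^*$ is at most $2t$. Hence $W_1(\widehat\mu,\nu^*)\le4t$ and $W_1(\widehat\mu,\mu)\le5t$. ∎

## C. Proof of Theorem 3

The clusters are noisy cosets of a sparse linear code, wrapped around a torus. The analysis is the usual Fourier argument for parities.

*Construction.* Write $d=2m$. For every large multiple $m$ of $6$, Gallager (1963) provides an $(m/2)\times m$ matrix $B$ with entries in $\{0,1\}$, three ones per column and six per row, whose nonzero kernel vectors over $\mathbb F_2$ all have weight at least $c_0m$. Here $c_0>0$ is universal, and $\|B\|_{\mathrm{op}}\le\sqrt{18}$. A nonzero $\ell\in\mathbb Z^m$ with $B\ell=0$ also has at least $c_0m$ nonzero entries: divide it by the largest possible power of two and reduce modulo two.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $t\in(0,1)$ be a small constant. For $\beta\in\mathbb T^m$, let $Q_\beta$ be the law of
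$$(r_le^{i\varphi_l})_{l\le m}\in\mathbb C^m=\mathbb R^d,\qquad\varphi=\beta+B^\top\theta+\zeta,$$
where $r,\theta,\zeta$ are independent and uniform on $[1,2]^m$, $[0,2\pi]^{m/2}$ and $[-t,t]^m$. This measure has a density and a connected compact support. It is a $C$-Lipschitz image of a standard Gaussian, so it satisfies $\mathrm{LSI}(C^2)$.

Take $P=\frac12(Q_{\beta_1}+Q_{\beta_2})$, with $\beta_1,\beta_2$ independent and uniform, and put $\sigma=t\sqrt m$.

*Separation.* If the two supports are closer than $\sigma$, then $\beta_1-\beta_2$ is within torus distance $4t\sqrt m$ of $B^\top\mathbb T^{m/2}$. Discretize $\theta$ with mesh at most $t$. Then $\beta_1-\beta_2$ lies in one of $\lceil2\pi/t\rceil^{m/2}$ balls of radius $7t\sqrt m$. Each ball has Haar measure at most $(Ct)^m$. So this event has probability at most $e^{-m}$ when $t$ is small. Outside it, $P$ is $(1/2,\sigma,K_0)$-well-conditioned for a universal $K_0$.

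*Edges.* Two sample points within distance $\sigma$ have radius vectors within distance $t\sqrt m$. This has probability at most $(Ct)^m\le e^{-m}$. A union bound over pairs gives the claim about the neighborhood graph.

*Moments.* The Fourier coefficient of $B^\top\theta+\zeta$ at $\ell\in\mathbb Z^m$ is
$$\mathbf 1(B\ell=0)\prod_{l:\,\ell_l\ne0}\frac{\sin(t\ell_l)}{t\ell_l}.\tag{11}$$
A polynomial of degree less than $c_0m$ involves only frequencies with fewer than $c_0m$ nonzero entries. For these, (11) vanishes unless $\ell=0$. So the mean of such a polynomial under $Q_\beta$ does not depend on $\beta$.

*Queries.* For $\ell\ne0$, the absolute value of (11) is at most $(\sin t/t)^{c_0m}\le e^{-2cd}$, for a small universal $c$. Given a query $\phi$, average it over $r$ to get a function on $\mathbb T^m$ bounded by $1$, and let $\bar\phi$ be the mean of that function. Parseval's identity gives
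$$\mathbb E_\beta\,(Q_\beta\phi-\bar\phi)^2\le e^{-4cd}.$$
Hence $|Q_\beta\phi-\bar\phi|>e^{-cd}$ with probability at most $e^{-2cd}$.

Run the algorithm with each query $\phi$ answered by $\bar\phi$. Its queries and its output are then independent of $\beta_1,\beta_2$. Treat the indicator of the output as one more query. Except with probability $4e^{-cd}+e^{-m}$, the clusters are separated, all the answers are valid for $P$, and
$$|Q_{\beta_1}(\widehat C)-Q_{\beta_2}(\widehat C)|\le2e^{-cd}.$$
For large $d$, averaging gives a fixed pair $\beta_1,\beta_2$ for which this holds with probability at least $0.9$ over the randomness of the algorithm. ∎
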